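# Unconditional Gaussian Reverses and the Defect Law for Brownian Kernel Ladders

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a sample of size $n$, the Gaussian complexity of the unrestricted depth-$L$ Brownian kernel ladder ball is bounded above through the least trace of a covariance that dominates every ladder Gram matrix. The known reverse inequalities require hypotheses on the sample or involve an unevaluated cotype constant. We prove a reverse for every sample, depth and input dimension, and show that its loss has the optimal exponent. The worst-case loss is
$$n^{2^{1-L}}\sqrt{\min\{2^L,\log n\}},$$
up to universal constants and a factor $(\log n)^{O(2^{-L})}$. That factor is bounded once $2^L\ge\log\log n$. We also construct a common covariance from a minimum spanning tree of the sample, with trace within a factor $Cn^{O(2^{-L})}$ of the optimum. For $2^L\ge\log n$, the tree determines both the minimum trace and the Gaussian complexity of every sample up to universal constants.

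## 1. Introduction and Main Results

### 1.1 The Gaussian reverse problem

A Brownian kernel ladder (BKL) builds each kernel by averaging Brownian pullbacks of functions from the preceding reproducing kernel Hilbert space (RKHS) [2]. If the averaging measures are free, a sample $\mathbf x=(x_1,\dots,x_n)$ carries a whole family $\mathscr K_L(\mathbf x)$ of depth-$L$ Gram matrices. Mohammadigohari [1] introduced
$$\tau_L(\mathbf x)=\min\{\operatorname{tr}N:\ N\succeq K\text{ for all }K\in\mathscr K_L(\mathbf x)\}$$
and proved that the Gaussian complexity of the adaptive ball $B_L(r)$ satisfies
$$\frac{1}{\sqrt{1+\pi/2}\;C^{\mathrm g}_{2,L}(\mathbf x)}\,\frac{r\sqrt{\tau_L(\mathbf x)}}{n}\le\widehat{\mathfrak G}_{\mathbf x}(B_L(r))\le\frac{r\sqrt{\tau_L(\mathbf x)}}{n}.\tag{1}$$
See [1, Theorems 2.4 and 3.5]. Here $C^{\mathrm g}_{2,L}(\mathbf x)$ is the Gaussian cotype-2 constant of the dual evaluation space.

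The true gap in the upper bound is measured by the Gaussian defect $\chi_L(\mathbf x)$. In [1] it is estimated under conditioning, occupancy, ordering or stable-threshold hypotheses. For a general covariance family, the defect can have order $\sqrt{n/\log n}$ [1, Example 3.4]. We determine how large it can be for BKLs when nothing is assumed about the sample.

### 1.2 Main contributions

**R1: an unconditional reverse.** Theorem 3.1 replaces the cotype constant in (1) by
$$C\Bigl(n\sqrt{\min\{d,\log(en)\}}\Bigr)^{2^{1-L}}\sqrt{\min\{2^L,\log(en)\}},$$
for every sample in $\mathbb R^d$. Each additional layer halves the exponent of $n$. This cannot be obtained by estimating the cotype constant, which can be polynomially larger (Example 5.3).

**R2: the worst-case defect law.** Theorem 4.2 gives samples that attain this loss up to universal constants and a factor $(\log n)^{O(2^{-L})}$. The exponent $2^{1-L}$ is therefore optimal at every depth. At large depth, the worst-case defect has exact order $\sqrt{\log n}$. At each fixed depth, a polynomial defect already occurs in $\mathbb R^3$.

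**R3: explicit certificates with a guaranteed ratio.** Theorem 5.1 gives a closed-form covariance that dominates the unrestricted family, together with a lower bound on $\tau_L$ and a two-sided formula for the support function. No semidefinite program or separation oracle is needed.

### 1.3 Relation to previous work

The closest work is [1], whose two-summing identity and Dirac reduction we use throughout. Mohammadigohari and Sang [3] use the same minimum trace as an upper certificate for Gaussian kernel ladders. Follain and Bach [4] bound the depth-two Gaussian complexity by covering and Gaussian comparison. Mohammadigohari and Mücke [5] bound the complexity of Brownian heads through the VC dimension of threshold traces, and the base case in Appendix C is an estimate of this kind. We know of no earlier bound on $\chi_L$ that holds for all samples and has exponent below $1/2$.

Several techniques come from other settings. Minimum-trace enclosing ellipsoids and their duals are studied in differential privacy [6]. Extracting localised Gaussian kernels from the Euclidean distance goes back to Schoenberg [7], and underlies the spectral estimates for distance matrices of Narcowich and Ward [8]; see also Ball [9]. Multiscale sums of square roots of cell masses are classical in empirical transport [10, 11]. Lemma B.2 adapts the primal–dual facility-location method of Jain and Vazirani [12]. The use of orthogonal sinusoidal ridge functions against a fixed linear structure follows Barron [13].

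### 1.4 Organisation

Section 2 fixes the setting. Section 3 states the reverse, Section 4 its sharpness, and Section 5 the explicit certificate. Section 6 records what remains open. The proofs are in Appendices A–D.

## 2. Empirical Ladder Geometry

### 2.1 Notation and conventions

The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equivalence up to such constants. In particular, they do not depend on $L$. We put
$$\vartheta_\ell=2^{1-\ell},\qquad \vartheta=\vartheta_L,\qquad \rho_j=2^{-j/\vartheta}\quad(j\in\mathbb Z),$$
$$D=\min\{d,\log(en)\},\qquad J=\min\{2^L,\log(en)\}.$$
We write $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$, $\operatorname{clip}(t)=\max\{-1,\min\{1,t\}\}$ and $f(\mathbf x)=(f(x_i))_{i=1}^n$. We set $x_0=0$ and give every ladder function and kernel the value zero there.

Let $\mathcal Q$ be a family of disjoint nonempty subsets of $[n]$, called cells. Put
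$$s(\mathcal Q)=\sum_{Q\in\mathcal Q}\sqrt{|Q|}\ \in\{0\}\cup[1,n].$$
The orthogonal projection $P_{\mathcal Q}$ replaces a vector by its mean on each cell, and by zero outside the cells.

### 2.2 Ladders and the Gaussian defect

Let $\mathcal X\subset\mathbb R^d$ be compact. After passing to its span, we assume that it spans $\mathbb R^d$, with $d\ge1$. The Brownian kernel is $k^{\mathrm B}(s,t)=\frac12(|s|+|t|-|s-t|)$. The unit ball of its RKHS is
$$\mathcal U=\Bigl\{g\in \mathrm{AC}_{\mathrm{loc}}(\mathbb R):\ g(0)=0,\ \int|g'|^2\le1\Bigr\}.$$

A ladder starts from the RKHS $\mathcal H^{(1)}$ of the linear kernel. Given a Borel probability measure $\mu_\ell$ on the unit sphere of $\mathcal H^{(\ell)}$, the space $\mathcal H^{(\ell+1)}$ has kernel $\int k^{\mathrm B}(u(x),u(x'))\,d\mu_\ell(u)$. The family $\mathscr K_L(\mathbf x)$ is the closure of the set of Gram matrices of all spaces $\mathcal H^{(L)}$.

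Let $\mathcal B_\ell$ be the union of the closed unit balls of all spaces $\mathcal H^{(\ell)}$. The adaptive ball is $B_L(r)=\bigcap_{r'>r}r'\mathcal B_L$. With $G\sim\mathcal N(0,I_n)$, define
$$h_\ell(z)=\sup_{f\in\mathcal B_\ell}\langle z,f(\mathbf x)\rangle,\qquad W_1=\mathbb E\,h_L(G),\qquad W_2=\bigl(\mathbb E\,h_L(G)^2\bigr)^{1/2}.$$
Then $\widehat{\mathfrak G}_{\mathbf x}(B_L(r))=rW_1/n$. The Gaussian defect is $\chi_L(\mathbf x)=\sqrt{\tau_L(\mathbf x)}/W_2$, with value one when $\tau_L(\mathbf x)=0$.

We use four results from [1].

- **(F1)** [Theorem 2.1] One has $h_L(z)^2=\sup_{K\in\mathscr K_L(\mathbf x)}z^\top Kz$. Hence $N$ is a common covariance exactly when $h_L(z)^2\le z^\top Nz$ for all $z$.
- **(F2)** [Theorem 3.1] One has $\tau_L(\mathbf x)=\sup\sum_m h_L(z_m)^2$, over finite sequences with $\sum_m z_mz_m^\top\preceq I_n$.
- **(F3)** [Theorem 3.5, Corollary 3.6] One has $W_1\le W_2\le\sqrt{1+\pi/2}\,W_1$ and $\chi_L\ge1$.
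- **(F4)** [Theorem 4.1, Lemmas E.1–E.2] If $g\in\mathcal U$ and $u\in\mathcal B_\ell$, then $g\circ u\in\mathcal B_{\ell+1}$. Moreover,
$$h_{\ell+1}(z)=\sup_{g\in\mathcal U,\,u\in\mathcal B_\ell}\langle z,(g\circ u)(\mathbf x)\rangle=\sup_{u\in\mathcal B_\ell}\Bigl(\sum_{i,l}z_iz_l\,k^{\mathrm B}(u(x_i),u(x_l))\Bigr)^{1/2}.$$

In [1], (F4) is formulated for $u$ of norm one. It extends to the ball because $g(q\,\cdot)\in\mathcal U$ for $0\le q\le1$.

### 2.3 Three elementary estimates

**Lemma 2.1 (Amplification).** Let $u\in\mathcal B_2$ and $\sigma>0$. If $L\ge3$, or if $L=2$ and $|u|\le\sigma$, then $\frac12\sigma^{2\vartheta}\operatorname{clip}(u/\sigma)\in\mathcal B_L$.

**Lemma 2.2 (Metric of a ladder).** For $\ell\ge2$ and $u\in\mathcal B_\ell$, there is $\Sigma\succeq0$ with $\operatorname{tr}\Sigma=1$ such that $|u(x)-u(y)|\le\|x-y\|_\Sigma^{\vartheta_\ell}$ on $\mathcal X\cup\{0\}$.

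**Lemma 2.3 (Summability over scales).** Let $0<\theta<1$, $q=1/(1-\theta)$ and $b>0$. If $\phi\ge0$ and $\|\phi\|_{L^q(0,\infty)}\le1$, then the sequence
$$t_j=2^j\int_0^{b2^{-j/\theta}}\phi,\qquad j\in\mathbb Z,$$
satisfies $\|t\|_{\ell_q}\le2b^\theta$.

For $g\in\mathcal U$, let $\psi_g$ be the decreasing rearrangement of $|g'|$. Then
$$\|\psi_g\|_{L^2}\le1,\qquad |g(s)-g(t)|\le\int_0^{|s-t|}\psi_g\le|s-t|^{1/2}.\tag{2}$$

## 3. The Unconditional Gaussian Reverse

**Theorem 3.1 (Reverse on every sample).** For all $L\ge2$, $n,d\ge1$ and $\mathbf x\in\mathcal X^n$,
$$\chi_L(\mathbf x)\le C\,(n\sqrt D)^{\vartheta}\sqrt J.$$
Consequently, for every $r>0$,
$$\frac{c}{(n\sqrt D)^{\vartheta}\sqrt J}\,\frac{r\sqrt{\tau_L(\mathbf x)}}{n}\le\widehat{\mathfrak G}_{\mathbf x}(B_L(r))\le\frac{r\sqrt{\tau_L(\mathbf x)}}{n}.$$

The main step shows that a small Gaussian width forces the sample to cluster, at every scale and in every metric that a first layer can induce.

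**Proposition 3.2 (Gaussian width controls clustering).** Let $L\ge3$, $\rho>0$, and $\Sigma\succeq0$ with $\operatorname{tr}\Sigma=1$. There is a family $\mathcal Q$ of cells, each of $\|\cdot\|_\Sigma$-diameter at most $\rho$, which covers every $i$ with $\|x_i\|_\Sigma>\rho$ and satisfies
$$\rho^{\vartheta}\,s(\mathcal Q)^{1-\vartheta}\le30\,D^{\vartheta/2}\,W_2.$$

To deduce the theorem, we average the metrics of the ladders that occur in (F2) and expand all their functions along the resulting clusterings. Lemma 2.3 allows the scales to be added in squares, which gives $\sqrt J$ rather than $J$.

## 4. Sharpness and the Defect Law

For integers $p\ge2$ and $m\ge1$, consider the grid
$$Y=\bigl\{v/(p\sqrt m):\ v\in\{0,\dots,p-1\}^m\bigr\},\qquad k=|Y|=p^m,$$
in the unit ball $\mathcal X$ of $\mathbb R^m$. The *nested grid sample* with $M$ blocks contains, for $j=0,\dots,M-1$, a block consisting of $4^j$ copies of each point of $\rho_jY$. For $n\ge4^Mk$, we pad it to size $n$ with copies of the origin.

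**Proposition 4.1 (Nested grids).** If $L\ge2$ and $M^2m\le k$, the nested grid sample satisfies
$$\sqrt{\tau_L}\ge c\sqrt M\,k\,(pm)^{-2\vartheta},\qquad W_1\le Ck\,(M^2m/k)^{\vartheta}.$$

A common covariance must pay for every block, whereas the Gaussian bound grows only as $M^{2\vartheta}$.

**Theorem 4.2 (Lower bound for the defect).** For all $L\ge2$ and $n\ge1$, some sample of size $n$, in dimension at most $\log_2(2n)$, satisfies
$$\chi_L(\mathbf x)\ge c\Bigl(\frac{n}{\log^3(en)}\Bigr)^{\vartheta}\sqrt J.$$
For each $d\ge3$, some sample of size $n$ in $\mathbb R^d$ satisfies $\chi_L(\mathbf x)\ge c_d\,n^{(1-2/d)\vartheta}\sqrt J$, where $c_d>0$ depends only on $d$.

Let $\Xi_L(n)$ be the supremum of $\chi_L$ over all dimensions, domains and samples of size $n$. Theorems 3.1 and 4.2 combine as follows.

**Corollary 4.3 (Worst-case defect law).** For all $L\ge2$ and $n\ge1$,
$$c\,(\log en)^{-3\vartheta}\le\frac{\Xi_L(n)}{n^{2^{1-L}}\sqrt{\min\{2^L,\log(en)\}}}\le C\,(\log en)^{\vartheta/2}.$$

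The resulting regimes are listed below.

| Depth | Worst-case defect $\Xi_L(n)$ |
|---|---|
| $L$ fixed, $n\to\infty$ | $n^{2^{1-L}+o(1)}$ |
| $2^L\ge\log\log(en)$ | $\asymp n^{2^{1-L}}\sqrt{\min\{2^L,\log(en)\}}$ |
| $2^L\ge\log(en)$ | $\asymp\sqrt{\log(en)}$ |

## 5. Explicit Certification

For $j\in\mathbb Z$, join $i,l\in\{0,\dots,n\}$ when $\|x_i-x_l\|_2\le\rho_j$. Let $\mathcal C_j$ be the family of connected components that do not contain the index $0$. Define
$$H(z)=\sup_{j\in\mathbb Z}2^{-j}\sum_{Q\in\mathcal C_j}\Bigl|\sum_{i\in Q}z_i\Bigr|,\qquad \widehat N=\sum_{j\in\mathbb Z}4^{-j}s(\mathcal C_j)\sum_{Q\in\mathcal C_j}\frac{\mathbf 1_Q\mathbf 1_Q^\top}{\sqrt{|Q|}},$$
and put $\widehat\tau=\operatorname{tr}\widehat N=\sum_j4^{-j}s(\mathcal C_j)^2$.

The families $\mathcal C_j$ take at most $n+1$ distinct values, and they can be read from a minimum spanning tree of $x_0,\dots,x_n$ [14]. Each series therefore reduces to finitely many geometric sums.

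**Theorem 5.1 (Spanning-tree certificate).** For every $L\ge2$, every sample and every $z\in\mathbb R^n$,
$$\tfrac18\,n^{-7\vartheta/2}H(z)\le h_L(z)\le4n^{2\vartheta}H(z).$$
The matrix $16n^{2\vartheta}\widehat N$ dominates every $K\in\mathscr K_L(\mathbf x)$, and
$$\frac{n^{-7\vartheta}}{128\pi}\,\widehat\tau\le\tau_L(\mathbf x)\le16\,n^{2\vartheta}\,\widehat\tau.$$

If $2^L\ge\log n$, then $n^\vartheta\le e^2$, which gives the following consequence.

**Corollary 5.2 (Deep ladders).** If $2^L\ge\log n$, then on every sample
$$\tau_L(\mathbf x)\asymp\widehat\tau,\qquad \widehat{\mathfrak G}_{\mathbf x}(B_L(r))\asymp\frac rn\,\mathbb E\,H(G).$$

**Example 5.3 (Cotype does not yield Theorem 3.1).** Take $d=1$ and $x_i=2\rho_i$. Since $\rho_{i+1}\le\rho_i/4$, the family $\mathcal C_j$ consists of the singletons $\{i\}$ with $1\le i\le\min\{j,n\}$. Hence $H(z)\asymp\max_i2^{-i}|z_i|$.

By definition, the cotype constant satisfies
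$$\sum_ih_L(z_i)^2\le C^{\mathrm g}_{2,L}(\mathbf x)^2\;\mathbb E\,h_L\Bigl(\sum_iG_iz_i\Bigr)^2.$$
Taking $z_i=2^ie_i$ and applying Theorem 5.1 gives
$$C^{\mathrm g}_{2,L}(\mathbf x)\ge c\,n^{1/2-11\vartheta/2}/\sqrt{\log(en)}.$$
For $L\ge5$, this is polynomially larger than the bound in Theorem 3.1.

## 6. Discussion, Limitations, and Open Problems

**Sharp conclusions.** On every sample, a single ellipsoid contains the whole adaptive trace body and has Gaussian width at most $n^{2^{1-L}+o(1)}$ times that of the body. This exponent cannot be lowered. No choice of depth makes the loss bounded uniformly over samples, since its worst-case order is always at least $\sqrt{\log n}$.

**Limitations.** At fixed depth, the two sides of Corollary 4.3 differ by a factor of order $(\log en)^{7\cdot2^{-L}}$. The exponents in Theorem 5.1 have not been optimised, and that theorem is informative mainly at larger depths.

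**Open problems.** The exact logarithmic power at fixed depth is not determined here. In a fixed dimension $d\ge3$, our results place the worst-case exponent between $(1-2/d)2^{1-L}$ and $2^{1-L}$, and its value remains open.

## Appendix A. Proofs of the Elementary Estimates

**Proof of Lemma 2.1.** For $L=2$, the function is $u/2$. Let $L\ge3$. For every $a>0$, the function $t\mapsto\sqrt{a/2}\operatorname{clip}(t/a)$ lies in $\mathcal U$. Put $a_2=\sigma$ and $a_{\ell+1}=\sqrt{a_\ell/2}$. Repeated use of (F4) gives $a_L\operatorname{clip}(u/\sigma)\in\mathcal B_L$. Finally, $a_L=\frac12(2\sigma)^{2\vartheta}\ge\frac12\sigma^{2\vartheta}$. These are the profiles used for orthogonal samples in [1]. ∎

**Proof of Lemma 2.2.** Take a ladder whose unit ball at level $\ell$ contains $u$, and put $\Sigma=\int ww^\top d\mu_1(w)$. Let $\delta_i(x,y)$ be the kernel distance of $\mathcal H^{(i)}$, which bounds the increments of its unit ball. Then
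$$\delta_2(x,y)^2=\int|\langle w,x-y\rangle|\,d\mu_1(w)\le\|x-y\|_\Sigma,$$
$$\delta_{i+1}(x,y)^2=\int|v(x)-v(y)|\,d\mu_i(v)\le\delta_i(x,y).$$
The claim follows by induction. ∎

**Proof of Lemma 2.3.** Let $e_l$ be the $L^q$ norm of $\phi$ on $(b2^{-(l+1)/\theta},b2^{-l/\theta}]$, so that $\|e\|_{\ell_q}\le1$. Hölder's inequality gives $t_j\le b^\theta\sum_{i\ge0}2^{-i}e_{j+i}$. Now apply the triangle inequality in $\ell_q$. ∎

## Appendix B. Proof of the Unconditional Reverse

### B.1 A single scale

Fix $\Sigma\succeq0$ of trace one. Call $\omega\in\mathbb R_+^n$ *$\rho$-admissible* if $\omega_i=0$ whenever $\|x_i\|_\Sigma\le\rho$, and
$$\sum_{l:\ \|x_l-x_i\|_\Sigma\le\rho}\omega_l^2\le1\qquad\text{for every }i\in[n].$$
In particular, $\omega_i\le1$.

**Lemma B.1 (Weights give Gaussian width).** If $L\ge3$, $\omega$ is $\rho$-admissible and $S=\sum_i\omega_i$, then
$$\rho^\vartheta S^{1-\vartheta}\le18D^{\vartheta/2}W_2.$$

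**Proof.** *Step 1: a localised kernel at depth two.* Put $b=\rho/\sqrt{2D}$ and
$$\kappa_s(x,y)=\exp\Bigl(-\frac{s^2\|x-y\|_\Sigma^2}{2b^2}\Bigr),\qquad\kappa=\int_1^2\kappa_s\,ds.$$
Then $\kappa(x,x)=1$ and $0\le\kappa(x,y)\le\exp(-D\|x-y\|_\Sigma^2/\rho^2)$. Write
$$\bar\kappa(x,y)=\kappa(x,y)-\kappa(x,0)-\kappa(0,y)+1,$$
and define $\bar\kappa_s$ in the same way. These anchored kernels are positive semidefinite.

Let $\xi\sim\mathcal N(0,\Sigma)$, so that $\mathbb E\|\xi\|_2\le1$. Let $\mu_1$ be the law of $\xi/\|\xi\|_2$ after reweighting by $\|\xi\|_2/\mathbb E\|\xi\|_2$. By homogeneity of $k^{\mathrm B}$, the resulting depth-two kernel is
$$\frac{\mathbb E\,k^{\mathrm B}(\langle\xi,x\rangle,\langle\xi,y\rangle)}{\mathbb E\|\xi\|_2}=\frac{\|x\|_\Sigma+\|y\|_\Sigma-\|x-y\|_\Sigma}{\sqrt{2\pi}\,\mathbb E\|\xi\|_2}=\frac{b}{\pi\,\mathbb E\|\xi\|_2}\int_0^\infty\bar\kappa_s(x,y)\,\frac{ds}{s^2}.$$
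The second equality uses $\int_0^\infty(1-e^{-s^2/2})s^{-2}\,ds=\sqrt{\pi/2}$. Keeping only $1\le s\le2$ shows that this kernel dominates $\frac{b}{4\pi}\bar\kappa$.

The kernel $\bar\kappa$ has feature map $x\mapsto\kappa(\cdot,x)-\kappa(\cdot,0)$. Hence every $v$ in the RKHS of $\kappa$ satisfies
$$\|v-v(0)\|_{\mathcal H^{(2)}}^2\le\frac{4\pi}{b}\|v\|_\kappa^2.\tag{3}$$

*Step 2: a variance bound.* Let $\nu=\sum_l\omega_l^2\delta_{x_l}$ and fix $0\le i\le n$. All balls in this step are closed and taken in $\|\cdot\|_\Sigma$. The ball of radius $\rho$ about $x_i$ has $\nu$-mass at most one.

For an integer $m\ge1$, consider the sample points within distance $m\rho$ of $x_i$. The volume argument, applied to the points $\Sigma^{1/2}x_l$, covers them by at most $(2m+1)^d$ balls of radius $\rho$ centred at sample points. Their mass is therefore at most $\min\{n,(2m+1)^d\}\le(2m+1)^D$. Summing over annuli and using $D\ge1$,
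$$\sum_l\omega_l^2\kappa(x_i,x_l)^2\le1+\sum_{m\ge1}\bigl((2m+3)e^{-2m^2}\bigr)^D\le2.\tag{4}$$

*Step 3: a function correlated with the noise.* Put
$$v=\sum_l\omega_lG_l\,\kappa(\cdot,x_l),\qquad u=v-v(0),\qquad Z=\sum_iG_i\operatorname{clip}(u(x_i)/2).$$
By (4) and $\kappa\ge0$, each $u(x_i)$ is a centred Gaussian variable of variance at most four. If $\omega_i>0$, then $\kappa(0,x_i)\le e^{-1}$. Thus
$$\mathbb E[G_iu(x_i)]=\omega_i\bigl(1-\kappa(0,x_i)\bigr)\ge\omega_i/2.$$
Gaussian integration by parts gives
$$\mathbb EZ=\frac12\sum_i\mathbb E[G_iu(x_i)]\;\mathbb P(|u(x_i)|<2)\ge S/6.$$

Let $R=(4\pi/b)^{1/2}\|v\|_\kappa$. If $R>0$, then $u/R\in\mathcal B_2$ by (3). Lemma 2.1 with $\sigma=2/R$ yields
$$Z\le2(R/2)^{2\vartheta}h_L(G).$$
This also holds if $R=0$, because then $Z=0$. Moreover,
$$\mathbb E(R/2)^2=\frac\pi b\sum_l\omega_l^2\le\frac{\pi\sqrt{2D}\,S}{\rho}.$$
The Cauchy–Schwarz and Jensen inequalities now give
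$$S/6\le2\bigl(\pi\sqrt{2D}\,S/\rho\bigr)^\vartheta W_2.$$
Since $\vartheta\le1/4$ and $12(\pi\sqrt2)^{1/4}<18$, the lemma follows. ∎

**Lemma B.2 (Weights and cells).** For every $\rho>0$, there are a $\rho$-admissible vector $\omega$ and a partition $\mathcal Q$ of $V=\{i:\|x_i\|_\Sigma>\rho\}$ into cells of $\|\cdot\|_\Sigma$-diameter at most $6\rho$, such that $s(\mathcal Q)\le\sum_i\omega_i$.

**Proof.** For $i\in[n]$, let $A_i=\{l\in V:\|x_l-x_i\|_\Sigma\le\rho\}$. Starting from zero, increase all weights in $V$ at unit speed. When $\sum_{l\in A_i}\omega_l^2$ first reaches one, call $A_i$ *tight*, record the time $t_i$, and freeze every weight in $A_i$. Since $l\in A_l$ for $l\in V$, all weights are frozen by time one. The final vector is admissible.

On a tight set $A_i$, every weight is at most $t_i$. Therefore
$$\sum_{l\in A_i}\omega_l\ge1/t_i.$$

Scan the tight sets in nondecreasing order of $t_i$, and keep a set if it is disjoint from those already kept. Each $l\in V$ belongs to a set that became tight at time $\omega_l$. That set meets a kept set $A_i$ with $t_i\le\omega_l$. Assign $l$ to one such $i$, and note that $\|x_l-x_i\|_\Sigma\le3\rho$.

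Let $Q_i$ be the set of indices assigned to $i$. Then
$$2\sqrt{|Q_i|}\le\frac1{t_i}+t_i|Q_i|\le\sum_{l\in A_i}\omega_l+\sum_{l\in Q_i}\omega_l.$$
The kept sets $A_i$ are disjoint, as are the sets $Q_i$. Sum over $i$ and discard empty cells. ∎

**Proof of Proposition 3.2.** Apply Lemmas B.2 and B.1 at radius $\rho/6$, and use $18\cdot6^{1/4}<30$. ∎

### B.2 Combining the scales

**Proof of Theorem 3.1.** By (F3), it suffices to bound the defect. We may assume that $\tau_L>0$, and hence that $W_2>0$.

Every $K\in\mathscr K_L(\mathbf x)$ satisfies $\operatorname{tr}K=\mathbb E\,G^\top KG\le W_2^2$. Thus $W_2^2I_n$ is a common covariance and $\chi_L\le\sqrt n$. This settles $L=2$. Assume from now on that $L\ge3$.

*Step 1: one metric for all test functions.* By (F2) and (F4), $\sqrt{\tau_L}$ is the supremum of the finite sums
$$T=\sum_m\sqrt{p_m}\,\langle z_m,f_m(\mathbf x)\rangle,$$
where $\sum_mz_mz_m^\top\preceq I_n$, the numbers $p_m>0$ sum to one, and $f_m=g_m\circ u_m$ with $g_m\in\mathcal U$ and $u_m\in\mathcal B_{L-1}$. Fix such a sum.

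For a scalar sequence $\beta$, write $\|\beta\|_{(p)}=(\sum_mp_m\beta_m^2)^{1/2}$. By Cauchy–Schwarz,
$$\sum_m\sqrt{p_m}\,\beta_m\langle z_m,v\rangle\le\|\beta\|_{(p)}\|v\|_2\qquad(v\in\mathbb R^n).\tag{5}$$
Let $\Sigma_m$ be the matrix attached to $u_m$ by Lemma 2.2, and put $\Sigma=\sum_mp_m\Sigma_m$. Then $\operatorname{tr}\Sigma=1$.

*Step 2: averaged increments.* Put
$$t_{j,m}=2^j\int_0^{4^{-j}}\psi_{g_m},\qquad\bar t_j=\|(t_{j,m})_m\|_{(p)}.$$
Lemma 2.3 with $\theta=1/2$ gives $\|\bar t\|_{\ell_2}\le2$.

Suppose that $\|x-y\|_\Sigma\le\rho_j$, and let $U_m=\|x-y\|_{\Sigma_m}$. Then $\|U\|_{(p)}\le\rho_j$ and $|u_m(x)-u_m(y)|\le U_m^{2\vartheta}$. We apply (2) in two cases.

- If $U_m\le\rho_{j-1}$, then $|f_m(x)-f_m(y)|\le2^{1-j}t_{j-1,m}$.
- If $U_m>\rho_{j-1}$, then $|f_m(x)-f_m(y)|\le U_m^\vartheta\le2^{1-j}U_m/\rho_{j-1}$.

Since $\rho_j/\rho_{j-1}=2^{-1/\vartheta}$, it follows that
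$$\|(f_m(x)-f_m(y))_m\|_{(p)}\le2^{1-j}\bigl(\bar t_{j-1}+2^{-1/\vartheta}\bigr).\tag{6}$$

*Step 3: expansion along the clusterings.* Let $\mathcal Q_j$ be given by Proposition 3.2 for $\Sigma$ and $\rho_j$. Take it to be empty when $\rho_j\ge\max_i\|x_i\|_\Sigma$. Write $P_j=P_{\mathcal Q_j}$ and $s_j=s(\mathcal Q_j)$.

Each coordinate of $(I_n-P_j)f_m(\mathbf x)$ is an average of differences $f_m(x_i)-f_m(x_l)$, with $0\le l\le n$ and $\|x_i-x_l\|_\Sigma\le\rho_j$. The averaging weights do not depend on $m$.

Choose $j_0$ with $P_{j_0}=0$. Choose $j_1>j_0$ so that $\rho_{j_1}$ is smaller than every positive $\|\cdot\|_\Sigma$-distance among $x_0,\dots,x_n$. A zero distance for $\Sigma$ is a zero distance for every $\Sigma_m$. Hence $P_{j_1}f_m(\mathbf x)=f_m(\mathbf x)$.

The clusterings need not be nested, so we use the contractions $\Pi_j=P_{j_1}\cdots P_{j+1}$. They satisfy $\Pi_j=\Pi_jP_{j+1}$. Telescoping gives
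$$f_m(\mathbf x)=\sum_{j=j_0}^{j_1-1}\Pi_jP_{j+1}(I_n-P_j)f_m(\mathbf x)=\sum_{j=j_0}^{j_1-1}\sum_{Q\in\mathcal Q_{j+1}}\beta_m^{j,Q}\,\Pi_j\mathbf 1_Q,$$
where $\beta_m^{j,Q}$ is the mean of $(I_n-P_j)f_m(\mathbf x)$ over $Q$.

By convexity, $\|\beta^{j,Q}\|_{(p)}$ obeys the bound in (6). Also $\|\Pi_j\mathbf 1_Q\|_2\le\sqrt{|Q|}$. With $y_j=2^{-j}s_j$, inequality (5) yields
$$T\le4\sum_j\bigl(\bar t_{j-1}+2^{-1/\vartheta}\bigr)y_{j+1}\le8\|y\|_{\ell_2}+4\cdot2^{-1/\vartheta}\|y\|_{\ell_1}.\tag{7}$$

*Step 4: counting the relevant scales.* Put $A=30D^{\vartheta/2}W_2$ and $\lambda_j=2^jAn^{\vartheta-1}$. Proposition 3.2 gives
$$y_j\le As_j^\vartheta,\qquad s_j/n\le(s_j/n)^{1-\vartheta}\le\lambda_j.$$
Together with $s_j\le n$, these imply
$$y_j\le An^\vartheta\min\{\lambda_j^\vartheta,\lambda_j^{-1}\}.$$
If $\lambda_j<1/n$, then $s_j<1$, and so $y_j=0$. Since $\lambda_{j+1}=2\lambda_j$, we obtain $\|y\|_{\ell_\infty}\le An^\vartheta$ and
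$$\|y\|_{\ell_1}\le An^\vartheta\Bigl(2+\min\Bigl\{1+\log_2n,\ \frac1{1-2^{-\vartheta}}\Bigr\}\Bigr)\le CAn^\vartheta J.$$
Hence $\|y\|_{\ell_2}\le CAn^\vartheta\sqrt J$. Finally, $2^{-1/\vartheta}J\le2^{L-2^{L-1}}\le1$. Thus (7) gives $T\le C(n\sqrt D)^\vartheta\sqrt J\,W_2$, as required. ∎

## Appendix C. Proofs of Sharpness

### C.1 Nested grids

**Proof of Proposition 4.1.** *Step 1: the trace.* Fix a block $j$ and a nonzero $\xi\in\{0,\dots,p-1\}^m$. Put $\sigma_j=\sqrt{\rho_j}/(5pm)$ and
$$g(t)=\frac{\sigma_j}{2}\Bigl(1-\cos\frac{2\pi\sqrt m\,\|\xi\|_2\,t}{\rho_j}\Bigr)\qquad(|t|\le\rho_j).$$
Extend $g$ continuously by constants. Since $|g'|\le\pi\sigma_jpm/\rho_j$, we have $\int|g'|^2\le2\pi^2/25<1$. Thus $u(x)=g(\langle\xi,x\rangle/\|\xi\|_2)$ belongs to $\mathcal B_2$ and satisfies $|u|\le\sigma_j$.

By Lemma 2.1, some $f_{j,\xi}\in\mathcal B_L$ takes the value
$$\tfrac14\sigma_j^{2\vartheta}\bigl(1-\cos(2\pi\langle\xi,v\rangle/p)\bigr)$$
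at each grid point $\rho_jv/(p\sqrt m)$.

Let $e_{j,\xi}\in\mathbb C^n$ equal $(4^jk)^{-1/2}\exp(2\pi\mathrm i\langle\xi,v\rangle/p)$ on the copies of that point in block $j$, and let it vanish outside the block. These vectors are orthonormal. Orthogonality of characters also gives
$$|\langle e_{j,\xi},f_{j,\xi}(\mathbf x)\rangle|\ge\tfrac18\sigma_j^{2\vartheta}2^j\sqrt k=\tfrac18(5pm)^{-2\vartheta}\sqrt k.$$
By (F1), a common covariance $N$ dominates $f(\mathbf x)f(\mathbf x)^\top$ for every $f\in\mathcal B_L$. Therefore
$$\operatorname{tr}N\ge\sum_{j,\xi}e_{j,\xi}^*Ne_{j,\xi}\ge\tfrac1{64}M(k-1)k\,(5pm)^{-4\vartheta}.$$
This proves the first assertion.

*Step 2: weighted widths.* Let $G_{j,y}$ be independent standard Gaussian variables. For $2\le\ell\le L$, put $\lambda_{\ell,j}=\rho_j^{-\vartheta_\ell}$ and
$$w_\ell=\frac1k\,\mathbb E\sup_{f\in\mathcal B_\ell}\sum_{j=0}^{M-1}\lambda_{\ell,j}\sum_{y\in Y}G_{j,y}f(\rho_jy).$$
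A sum of $4^j$ independent standard Gaussians has standard deviation $2^j=\lambda_{L,j}$. Hence $W_1=kw_L$. The weights satisfy
$$\lambda_{\ell+1,j}^2=\lambda_{\ell,j},\qquad\lambda_{\ell,j+1}\ge2\lambda_{\ell,j}.$$
Lemma 2.2 also gives $|u(\rho_jy)|\le1/\lambda_{\ell,j}$ for $u\in\mathcal B_\ell$.

*Step 3: depth two.* We use the identity
$$k^{\mathrm B}(a,a')=\int_0^\infty\bigl(\mathbf 1_{\{a,a'\ge t\}}+\mathbf 1_{\{a,a'\le-t\}}\bigr)\,dt.$$
Together with (F4), it gives
$$\sup_{f\in\mathcal B_2}\sum_yG_{j,y}f(\rho_jy)\le\sqrt{2\rho_j}\,\max_F\Bigl|\sum_{y\in Y\cap F}G_{j,y}\Bigr|,$$
where $F$ ranges over half-spaces. These have VC dimension $m+1$. Dudley's entropy bound and the VC covering estimate [15, Theorems 8.1.3 and 8.3.18] show that the expected maximum is at most $C\sqrt{mk}$. Hence
$$w_2\le C_0\varepsilon,\qquad\varepsilon:=M\sqrt{m/k}\le1.\tag{8}$$

*Step 4: the recursion.* Let $2\le\ell<L$ and define
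$$X_j(u,s)=\sum_yG_{j,y}\,k^{\mathrm B}(u(\rho_jy),s),\qquad\Gamma=\max_j\sum_y|G_{j,y}|,$$
$$V=\sup_{u\in\mathcal B_\ell}\sum_j\lambda_{\ell,j}\sup_{s\in\mathbb R}|X_j(u,s)|.$$
By (F4), the square of the supremum in the definition of $w_{\ell+1}$ equals
$$\sup_{u\in\mathcal B_\ell}\sum_{j,j'}\lambda_{\ell+1,j}\lambda_{\ell+1,j'}\sum_{y'}G_{j',y'}X_j\bigl(u,u(\rho_{j'}y')\bigr).$$
The summand is symmetric in $(j,j')$. For $j'\le j$, bound the inner sum by $\Gamma\sup_s|X_j(u,s)|$. Since $\sum_{j'\le j}\lambda_{\ell+1,j'}\le2\lambda_{\ell+1,j}$, the whole expression is at most $4\Gamma V$. By Cauchy–Schwarz,
$$(kw_{\ell+1})^2\le4\,\mathbb E\Gamma\;\mathbb EV.$$

Each sum in the definition of $\Gamma$ has mean and variance at most $k$. Thus $\mathbb E\Gamma\le k+\sqrt{Mk}\le2k$.

To estimate $V$, observe that $X_j(u,s)$ is unchanged when $s$ is clipped to the interval $|s|\le1/\lambda_{\ell,j}$. Since $X_j(u,0)=0$, we also have
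$$\sup_s|X_j|\le\sup_sX_j+\sup_s(-X_j).$$
Gaussian symmetry therefore gives
$$\mathbb EV\le\mathbb E\sup_{u\in\mathcal B_\ell,\ |s_j|\le1/\lambda_{\ell,j}}\ \sum_{j,y}\lambda_{\ell,j}G_{j,y}\bigl(|u(\rho_jy)|+|s_j|-|u(\rho_jy)-s_j|\bigr).$$
Split this supremum into three. By the Sudakov–Fernique inequality [15, Theorem 7.2.11], coordinatewise 1-Lipschitz maps do not increase an expected Gaussian supremum. The three terms are thus at most $kw_\ell$, $M\sqrt k$ and $kw_\ell+M\sqrt k$, respectively. Consequently,
$$w_{\ell+1}^2\le16\bigl(w_\ell+M/\sqrt k\bigr)\le16(w_\ell+\varepsilon).\tag{9}$$

Let $C_1=\max\{C_0,17\}$, so that $16(C_1+1)\le C_1^2$. Since $\varepsilon\le1$, induction from (8) and (9) gives $w_\ell\le C_1\varepsilon^{2\vartheta_\ell}$. The case $\ell=L$ is the second assertion. ∎

### C.2 Choice of parameters

**Proof of Theorem 4.2.** Since $\chi_L\ge1$, we may assume that $n$ exceeds a constant, which depends on $d$ in the second assertion. Put
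$$M=\min\{2^L,\lfloor\tfrac14\log_2n\rfloor\}.$$
Then $M\asymp J$, $4^M\le\sqrt n$, $M^{2\vartheta}\le4$ and $4^{M\vartheta}\le16$. Whenever $M^2m\le k\le n4^{-M}$, Proposition 4.1 and (F3) give
$$\chi_L\ge c\sqrt J\,\Bigl(\frac{k}{p^2m^3}\Bigr)^\vartheta.\tag{10}$$

For the first assertion, take $p=2$ and $m=\lfloor\log_2n\rfloor-2M$. Then $\frac12n4^{-M}\le k\le n4^{-M}$. In particular, $k\ge\frac12\sqrt n\ge M^2m$ for large $n$, and $k^\vartheta\ge n^\vartheta/32$. Substitute these values into (10).

For the second assertion, take $m=d$ and $p=\lfloor(n4^{-M})^{1/d}\rfloor$. For large $n$ we have $2\le p\le n^{1/d}$, $2^{-d}n4^{-M}\le k\le n4^{-M}$ and $M^2d\le k$. Again (10) gives the claim. ∎

## Appendix D. Proof of the Spanning-Tree Certificate

**Lemma D.1 (Modulus of a ladder function).** Let $q_\ell=1/(1-\vartheta_\ell)$, with $q_1=\infty$. For each $f\in\mathcal B_\ell$, there is $\phi\ge0$ with $\|\phi\|_{L^{q_\ell}(0,\infty)}\le1$ such that
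$$|f(x_i)-f(x_l)|\le\int_0^{\|x_i-x_l\|_2}\phi\qquad(0\le i,l\le n).$$

**Proof.** For $\ell=1$, take $\phi=1$. Suppose that $\phi$ works for $u\in\mathcal B_\ell$. Put $\Omega(t)=\int_0^t\phi$, and let $g\in\mathcal U$. By (2) and a change of variables, the function $\tilde\phi=(\psi_g\circ\Omega)\phi$ controls the increments of $g\circ u$ in the required way. Here $\tilde\phi$ is zero wherever $\phi$ is zero.

Since $1/q_{\ell+1}=1/2+1/(2q_\ell)$, Hölder's inequality and the same change of variables give
$$\|\tilde\phi\|_{q_{\ell+1}}\le\|(\psi_g\circ\Omega)\phi^{1/2}\|_2\,\|\phi^{1/2}\|_{2q_\ell}\le1.$$

The vectors in $\mathbb R^n$ that admit such a function at level $\ell+1$ form a convex set. This set is closed, by weak compactness of the unit ball of $L^{q_{\ell+1}}$. It contains every $(g\circ u)(\mathbf x)$. By (F4) and the separation theorem, it therefore contains $f(\mathbf x)$ for every $f\in\mathcal B_{\ell+1}$. ∎

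**Proof of Theorem 5.1.** We may assume that some $x_i$ is nonzero. Write $P_j=P_{\mathcal C_j}$, $s_j=s(\mathcal C_j)$ and
$$\zeta_j(z)=2^{-j}\|P_jz\|_1=2^{-j}\sum_{Q\in\mathcal C_j}\Bigl|\sum_{i\in Q}z_i\Bigr|.$$
The ranges of the $P_j$ increase with $j$. Hence the differences $\Delta_j=P_j-P_{j-1}$ are mutually orthogonal projections, and at most $n$ of them are nonzero.

*Step 1: upper bounds.* Let $f\in\mathcal B_L$ and $a=f(\mathbf x)$. Take $\phi$ from Lemma D.1 and put $t_j=2^j\int_0^{n\rho_j}\phi$. Lemma 2.3 gives $\|t\|_{\ell_{q_L}}\le2n^\vartheta$.

Every component at level $j$, including that of the origin, has diameter at most $n\rho_j$. Thus $\|(I_n-P_j)a\|_\infty\le2^{-j}t_j$. Moreover, $P_j=0$ for very negative $j$, and $P_ja=a$ for large $j$. Therefore
$$\langle z,a\rangle=\sum_{j:\,\Delta_{j+1}\ne0}\langle P_{j+1}z,(I_n-P_j)a\rangle\le2\sum_{j:\,\Delta_{j+1}\ne0}t_j\,\zeta_{j+1}(z).$$

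The sum has at most $n$ terms, and the exponent conjugate to $q_L$ is $1/\vartheta$. Hölder's inequality gives $h_L(z)\le4n^{2\vartheta}H(z)$.

Since $q_L\le2$, we also have $\|t\|_{\ell_2}\le2n^\vartheta$. Applying Cauchy–Schwarz first over scales and then over cells gives
$$h_L(z)^2\le16n^{2\vartheta}\sum_j\zeta_j(z)^2\le16n^{2\vartheta}\,z^\top\widehat Nz.$$
By (F1), this proves the domination and the upper bound on $\tau_L$.

*Step 2: lower bound on the support function.* Let $\xi$ be a standard Gaussian vector in the span of the sample. A union bound over at most $n^2$ pairs shows that, with probability at least $1/2$,
$$|\langle\xi,x_i-x_l\rangle|\ge\frac{\|x_i-x_l\|_2}{2n^2}\qquad(0\le i,l\le n).$$
With probability at least $3/4$, we have $\|\xi\|_2\le2\sqrt n$. Hence some unit vector $w$ satisfies $|\langle w,x_i-x_l\rangle|\ge\|x_i-x_l\|_2/(4n^{5/2})$ for all pairs.

Fix $j$ and signs $(\eta_Q)_{Q\in\mathcal C_j}$, and put $\sigma^2=\rho_j/(16n^{7/2})$. Prescribe $g(\langle w,x_i\rangle)=\sigma\eta_Q$ for $i\in Q$, and prescribe the value zero on the component of the origin. Interpolate linearly and extend by constants.

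There are at most $n$ intervals on which $g$ is not constant. Each has length at least $\rho_j/(4n^{5/2})$, and $g$ changes across it by at most $2\sigma$. Thus $g\in\mathcal U$ and $|g|\le\sigma$. Applying Lemma 2.1 to $g(\langle w,\cdot\rangle)$ and optimising the signs gives
$$h_L(z)\ge\gamma\,\zeta_j(z),\qquad\gamma=\tfrac18n^{-7\vartheta/2}.\tag{11}$$
Taking the supremum over $j$ proves the lower bound on $h_L$.

*Step 3: lower bound on the trace.* Let $N$ be a common covariance and put $y_j=2^{-j}s_j$. Then $\|y\|_{\ell_2}^2=\widehat\tau<\infty$. We have $P_j\Delta_j=\Delta_j$ and $\mathbb E\|P_jG\|_1=\sqrt{2/\pi}\,s_j$. By (F1), (11) and the triangle inequality,
$$\operatorname{tr}(\Delta_jN\Delta_j)^{1/2}\ge\mathbb E\,h_L(\Delta_jG)\ge\gamma2^{-j}\,\mathbb E\|\Delta_jG\|_1\ge\gamma\sqrt{2/\pi}\,\bigl|y_j-\tfrac12y_{j-1}\bigr|.$$
The sequence $(y_j-\frac12y_{j-1})_j$ has $\ell_2$ norm at least $\frac12\|y\|_{\ell_2}$. Squaring and summing over the mutually orthogonal projections yields
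$$\operatorname{tr}N\ge\frac{\gamma^2}{2\pi}\,\widehat\tau=\frac{n^{-7\vartheta}}{128\pi}\,\widehat\tau.\qquad∎$$

## References

[1] M. Mohammadigohari. Common covariance geometry and certification for Brownian kernel ladders. arXiv:2609.29525.

[2] M. Mohammadigohari, G. Di Fatta, G. Nicosia and P. M. Pardalos. Brownian kernel ladders. arXiv:2606.15812.

[3] M. Mohammadigohari and P. Sang. Gaussian kernel ladders: cumulative depth, adaptive selection, and finite realization. arXiv:2612.42374.

[4] B. Follain and F. Bach. Enhanced feature learning via regularisation: integrating neural networks and kernel methods. arXiv:2407.17280.

[5] M. Mohammadigohari and N. Mücke. Brownian heads for deep ReLU representations: activation mass and the cost of same-sample selection. arXiv:2609.21422.

[6] A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

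[7] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44 (1938), 522–536.

[8] F. J. Narcowich and J. D. Ward. Norms of inverses and condition numbers for matrices associated with scattered data. *J. Approx. Theory* 64 (1991), 69–94.

[9] K. Ball. Eigenvalues of Euclidean distance matrices. *J. Approx. Theory* 68 (1992), 74–82.

[10] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40 (1969), 40–50.

[11] J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25 (2019), 2620–2648.

[12] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* 48 (2001), 274–296.

[13] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39 (1993), 930–945.

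[14] J. C. Gower and G. J. S. Ross. Minimum spanning trees and single linkage cluster analysis. *Applied Statistics* 18 (1969), 54–64.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
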